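\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{On the Hardness of Recurrent Reachability\\ and of Continued Fractions of Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Infinite Zeros Problem asks whether the solution of a linear differential equation with constant coefficients has infinitely many positive zeros. Chonev, Ouaknine and Worrell showed that deciding it at order $9$ would make the Lagrange constants of all real algebraic numbers computable. If the equations in their reduction must have rational coefficients, then only square roots of rationals arise, and for these computability is classical. We ask how hard this remaining case is. With numbers written in binary, we show that deciding whether the Lagrange constant of $\sqrt{B/A}$ is at most a given rational is $\NP$-complete, and that approximating it within a factor $(AB)^\eta$ is $\NP$-hard for an absolute constant $\eta>0$. We deduce that the Infinite Zeros Problem is $\NP$-hard at order $9$, with rational coefficients and initial values. The same construction shows that computing the length of the period of the continued fraction of $\sqrt D$, for an integer $D$ that need not be squarefree, is $\sharpP$-hard under polynomial-time Turing reductions.
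\end{abstract}

\section{Introduction}

Consider a trajectory of a linear system $d\boldsymbol{x}/dt=\mathbf{A}\boldsymbol{x}$ with rational data, such as the state distribution of a continuous-time Markov chain. Its signed distance from a fixed hyperplane satisfies a scalar linear differential equation with constant coefficients. Whether the trajectory returns to the hyperplane forever is therefore an instance of the \emph{Infinite Zeros Problem}: given such an equation and its initial values, decide whether the solution has infinitely many zeros in $\R_{\geq0}$.

Chonev, Ouaknine and Worrell proved that this problem is decidable for algebraic data up to order $7$~\cite{COW16}, and later up to order $8$~\cite{COW23}. At order $9$ they found an obstacle. The zeros of the functions
\[ e^t(1-\cos t)+t(1-\cos at)\pm c\sin at \]
record the good rational approximations to $a$. Hence a decision procedure would compute the \emph{Lagrange constant}
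\[ L_\infty(a)=\liminf_{q\to\infty}\ q\cdot\min_{p\in\Z}|p-qa| \]
of every real algebraic number $a$. No such algorithm is known in degree three or more.

This obstacle disappears for rational equations of order $9$. The characteristic polynomial of the functions above is
\begin{equation}\label{eq:char}
(x-1)(x^2-2x+2)\,x^2\,(x^2+a^2)^2 ,
\end{equation}
which is rational only if $a^2$ is rational. An irrational $a$ of this kind has a periodic continued fraction, and $L_\infty(a)$ can be read off from one period. The period may, however, be exponentially long. This paper asks whether there is a shortcut: can the Lagrange constant of a quadratic irrational be computed efficiently, and with it the answer to these instances?

We show that it cannot, unless $\mathsf{P}=\NP$. Numbers are written in binary unless we say otherwise, and all our reductions are deterministic. Our first result (Theorem~\ref{thm:lagrange}) is that deciding whether $L_\infty(\sqrt{B/A})$ is at most a given rational is $\NP$-complete. So is deciding, for positive integers $A,B,E$ with $AB$ not a square, whether
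\[ |Ax^2-By^2|\leq E \]
has a non-zero integer solution. It is even $\NP$-hard to approximate the Lagrange constant, or the minimum of the form, within a factor $(AB)^\eta$, where $\eta>0$ is an absolute constant. A factor $(AB)^{1/2}$ is trivial to achieve, so only the value of $\eta$ can be improved.

Our second result (Theorem~\ref{thm:ode}) is that the Infinite Zeros Problem is $\NP$-complete on an explicit family of equations of order $9$ with rational coefficients and initial values. As a consequence, it is $\NP$-hard to decide whether a given state of a ten-state continuous-time Markov chain has probability exactly one half infinitely often.

Our third result (Theorem~\ref{thm:period}) concerns the period itself. Computing the length of the period of the continued fraction of $\sqrt D$, for a given non-square integer $D$, is equivalent under polynomial-time Turing reductions to counting the satisfying assignments of a Boolean formula. In fact, from a formula in 3-CNF we compute two integers whose square roots have period lengths differing by exactly four times the number of satisfying assignments.

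One construction lies behind all three results. We start from a square root whose period is short and contains a marked partial quotient, and we multiply it by an integer $Q$. The new period passes through the old one exponentially many times. On the $k$-th pass the marked partial quotient is rescaled by roughly $d_k^2/Q$, where $d_k$ is a divisor of $Q$. We arrange that $d_k$ records which congruences from a given list are satisfied by $k$. The Lagrange constant then detects the largest $d_k$, and the period length can be made to count the passes with $d_k=1$.

We note three limits of these results. The numbers $AB$ and $D$ that we construct have the large square factor $Q^2$, and we prove no hardness for squarefree inputs. We do not claim that $9$ is the least order at which the Infinite Zeros Problem is $\NP$-hard. Finally, our $\NP$ upper bound covers only the stated family, and does not settle decidability at order $9$ in general.

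\subsection{Related Work}

Bell et al.~\cite{BDJB10} showed that non-negativity of exponential polynomials is $\NP$-hard, by a reduction in which the order grows with the input. The hardness result of~\cite{COW16} has fixed order but is not a complexity lower bound. Collins, Hanzon and Neumann~\cite{CHN26} obtained undecidability over a specially constructed field containing transcendental numbers. We know of no earlier $\NP$-hardness result for the Infinite Zeros Problem at fixed order with algebraic data. In discrete time the Skolem Problem is $\NP$-hard at unbounded order~\cite{BP02}, and hardness at fixed order is posed as a question in~\cite{JO24}. Its bounded version lies in $\mathsf{coRP}$ at each fixed order~\cite{BOW25}.

The closest results on binary quadratic equations are due to Adleman and Manders. They proved that solvability of $ax^2+by=c$ in natural numbers is $\NP$-complete~\cite{MA78}, and that $x^2-a^2y^2=c$ is hard under randomised reductions~\cite{AM79}. In both cases the quadratic part has square discriminant, so no periodic continued fraction is involved. Lagarias proved that solvability of binary quadratic equations is in $\NP$~\cite{Lag06}, and that deciding the \emph{parity} of the period length of $\sqrt D$ is in $\NP\cap\mathsf{coNP}$~\cite{Lag80}. Hallgren~\cite{Hal07} computes the regulator, which measures the period by distance rather than by number of steps, in quantum polynomial time. We know of no earlier $\NP$-hardness result for the minimum of a binary form of non-square discriminant, or for the period length.

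Several of our ingredients are borrowed. The encoding of formulas by congruences goes back to Stockmeyer and Meyer~\cite{SM73}. Raney~\cite{Ran73} described multiplication of a continued fraction by an integer as a transduction of words in two matrices, and Lemma~\ref{lem:insert} is in that spirit. Square factors are a classical source of long periods; see~\cite{Lag80}, and~\cite{GK21} for the periods of $n\sqrt d$. Completing a palindrome to the expansion of the square root of an integer is also classical~\cite{Per54,Fri88}. Lemma~\ref{lem:zeros} is a one-sided version of the hardness lemmas of~\cite{COW16}.

\section{Mathematical Background}

\subsection{Words and Continued Fractions}

Let
\[ U=\mat1101,\qquad V=\mat1011 . \]
The matrices in $\SL(\Z)$ with non-negative entries form a free monoid on $U$ and $V$~\cite{Ran73}. We call them \emph{words}, and identify each with its spelling. Thus a word $X$ ends in $U$ if and only if $XU^{-1}$ is a word, and begins with $U$ if and only if $U^{-1}X$ is a word. It contains $V$ if and only if $X_{21}>0$.

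A \emph{run} is a maximal block of equal letters. We write $\nu(X)$ for the number of $V$-runs of $X$, and $\|X\|$ for its largest entry. Deleting letters does not increase any entry, so no run is longer than $\|X\|$.

Let $X^*$ be $X$ with its diagonal entries exchanged. Then $(XY)^*=Y^*X^*$, $U^*=U$ and $V^*=V$, so $X^*$ is $X$ spelt backwards. We call $X$ a \emph{palindrome} if $X=X^*$.

The \emph{expansion} of a positive irrational $\alpha=[c_0;c_1,c_2,\dots]$ is the infinite word $U^{c_0}V^{c_1}U^{c_2}\cdots$. We say that the convergent $[c_0;c_1,\dots,c_i]$ \emph{belongs to} the next run, whose length is $c_{i+1}$. The following two propositions restate classical facts in this notation; see~\cite[Chapter X]{HW} and~\cite{Per54}.

\begin{proposition}\label{prop:cf}
Let $\alpha>0$ be irrational, and let $p/q$ be in lowest terms with $q>0$.
\begin{enumerate}
\item If $p/q$ is not a convergent of $\alpha$, then $q|p-q\alpha|\geq1/2$.
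\item If $p/q$ belongs to a run of length $K$, then $1/(K+2)<q|p-q\alpha|<1/K$.
\item If $p/q$ belongs to a $U$-run preceded by the prefix $P$, then $(p,q)=(P_{11},P_{21})$ and $p/q>\alpha$.
\item If $M$ is a palindrome containing both letters, then $M_{12}M_{21}=M_{11}^2-1$ is not a square, and $M^\omega=MMM\cdots$ is the expansion of $\sqrt{M_{12}/M_{21}}$.
\end{enumerate}
\end{proposition}

For a positive non-square integer $D$, let $\per(D)$ be the length of the minimal period of $\sqrt D=[c_0;c_1,\dots]$.

\begin{proposition}\label{prop:pell}
The words of the form $\left(\begin{smallmatrix}x&Dy\\y&x\end{smallmatrix}\right)$ are the non-negative powers of a single word $Z_D$. The number $\ell=\per(D)$ is even if and only if $x^2-Dy^2=-1$ has no integer solution. In that case
\[ Z_D=U^{c_0}V^{c_1}U^{c_2}\cdots V^{c_{\ell-1}}U^{c_0}, \]
and so $\per(D)=2\nu(Z_D)$.
\end{proposition}

\subsection{Lagrange Constants of Square Roots}

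Let $A,B$ be positive integers with $AB$ not a square. Write $\mu(A,B)$ for the least value of $|Ax^2-By^2|$ on $\Z^2\setminus\{0\}$, and $\mu^+(A,B)$ for the least positive value of $Ax^2-By^2$. Note that $1\leq\mu(A,B)\leq\sqrt{AB}$. We also need the one-sided Lagrange constant
\[ L^+_\infty(a)=\liminf_{q\to\infty}\ q\,(\lceil qa\rceil-qa)\ \geq\ L_\infty(a). \]

\begin{lemma}\label{lem:form}
For $a=\sqrt{B/A}$ we have $\mu(A,B)=2\sqrt{AB}\,L_\infty(a)$ and $\mu^+(A,B)=2\sqrt{AB}\,L^+_\infty(a)$.
\end{lemma}
\begin{proof}
For positive integers $p,q$ we have
\[ Ap^2-Bq^2=A(p/q+a)\cdot q(p-qa). \]
If $q\to\infty$ while either $Ap^2-Bq^2$ or $q(p-qa)$ stays bounded, then $p/q\to a$, so $A(p/q+a)\to2\sqrt{AB}$. It remains to see that each non-zero value of the form is taken at infinitely many positive pairs. This holds because the form is preserved by $(p,q)\mapsto(xp+Byq,\,Ayp+xq)$ whenever $x^2-ABy^2=1$.
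\end{proof}

\subsection{Number-Theoretic Tools}

We use three published results.

\begin{theorem}[Linnik~\cite{Lin44}]\label{thm:linnik}
There is an absolute constant $\lambda$ such that, for every $\ell\geq2$, some prime $p\leq\ell^\lambda$ satisfies $p\equiv1\pmod\ell$.
\end{theorem}

\begin{theorem}[{Lagarias~\cite[Theorem 1.2]{Lag06}}]\label{thm:lagarias}
Deciding whether a quadratic equation in two unknowns with integer coefficients has an integer solution is in $\NP$.
\end{theorem}

\begin{theorem}[see Rhin and Viola~\cite{RV96}]\label{thm:pi}
There is an absolute constant $\lambda'$ such that $|\pi^2-p/q|\geq q^{-\lambda'}$ for all integers $p$ and $q\geq2$.
\end{theorem}

We also need an effective form of the surjectivity of $\SL(\Z)\to\SL(\Z/Q\Z)$.

\begin{lemma}\label{lem:lift}
Given $Q\geq8$ and $\overline W\in\SL(\Z/Q\Z)$, one can compute in polynomial time a word $W\equiv\overline W\pmod Q$ that begins and ends with $V$ and satisfies $\|W\|\leq Q^6$.
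\end{lemma}
\begin{proof}
Represent the bottom row of $\overline W$ by $(y,z_0)$ with $1\leq y,z_0\leq Q$, so that $\gcd(y,z_0,Q)=1$. By repeated gcd computations, find the largest divisor $b$ of $y$ that is coprime to $z_0$. Put $z=z_0+bQ\leq2Q^2$. Each prime factor of $y$ divides exactly one of $z_0$ and $bQ$, so $\gcd(y,z)=1$.

Choose $1\leq x\leq y$ with $xz\equiv1\pmod y$. Then
\[ Y=\mat{x}{(xz-1)/y}{y}{z} \]
is a word with $\|Y\|\leq2Q^2$. Modulo $Q$, the matrix $\overline WY^{-1}$ has determinant $1$ and bottom row $(0,1)$, so it equals $U^j$ for some $0\leq j<Q$. Take $W=V^QU^jYV^Q$. Its entries are at most $(Q+1)^2\cdot Q\cdot2Q^2\leq Q^6$.
\end{proof}

\subsection{Hard Systems of Congruences}

A \emph{system} is a non-empty list of congruences
\[ k\equiv r_j\pmod{\ell_j},\qquad j=1,\dots,m, \]
whose moduli are odd, at least $3$, and written in unary. We write $N$ for the least common multiple of the moduli, and $s(k)$ for the number of congruences in the list satisfied by $k\in\Z$. A residue $k$ modulo $N$ is \emph{uncovered} if $s(k)=0$.

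\begin{lemma}\label{lem:systems}
\begin{enumerate}
\item Given a system and an integer $n$ with $n\leq m\leq7n$, it is $\NP$-hard to distinguish the case $\max_k s(k)=n$ from the case $\max_k s(k)\leq0.9n$.
\item From a formula in 3-CNF one can compute in polynomial time a system whose uncovered residues are in bijection with the satisfying assignments.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a formula in 3-CNF with $n$ clauses, and associate the $i$-th odd prime $\theta_i$ with its $i$-th variable. An integer $k$ encodes a partial assignment, which gives this variable the value $b\in\{0,1\}$ if $k\equiv b\pmod{\theta_i}$. By the Chinese Remainder Theorem, an assignment to the variables of one clause corresponds to one congruence, with a modulus of polynomial magnitude.

For part 1, list the congruences for the satisfying assignments of each clause. There are between one and seven per clause, and they are mutually exclusive. Hence $\max_k s(k)$ is the largest number of clauses that can be satisfied together. By H{\aa}stad's theorem~\cite{Has01}, it is $\NP$-hard to tell whether this number is $n$ or at most $0.9n$.

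For part 2, list the congruences $k\equiv r\pmod{\theta_i}$ for all $i$ and $2\leq r<\theta_i$. Add the congruence for the falsifying assignment of each clause that has one. Then $N=\prod_i\theta_i$, and $k$ is uncovered exactly when it encodes a total assignment that falsifies no clause.
\end{proof}

\section{From Congruences to Palindromes}\label{sec:construction}

Fix a system. We first express the congruences satisfied by $k$ as a greatest common divisor. Negative powers below are taken modulo $Q$.

\begin{lemma}\label{lem:modulus}
One can compute in polynomial time an integer $\Lambda\geq7$, an odd integer $Q$ with $\Lambda^{20m}\leq Q\leq\Lambda^{21m}$, and units $g,h$ modulo $Q$, with the following properties.
\begin{enumerate}
\item The element $g^4$ has order $N$ modulo $Q$, and $g^4-1$ is a unit modulo $Q$.
\item For every $k\in\Z$, the number $d_k=\gcd(Q,\,g^{4k}-h^4)$ satisfies
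\[ \Lambda^{20s(k)}\leq d_k\leq\Lambda^{21s(k)} . \]
\end{enumerate}
In particular, $d_k$ depends only on $k$ modulo $N$, and $d_k=1$ if and only if $k$ is uncovered.
\end{lemma}
\begin{proof}
We choose distinct primes $p_j\equiv1\pmod{\ell_j}$ in turn. Let $b_j$ be the least prime not dividing $\prod_{i<j}(p_i-1)$, and let $p_j$ be the least prime congruent to $1$ modulo $b_j\ell_j$. The choice of $b_j$ makes $p_j$ different from its predecessors, and $p_j\geq7$ because $\ell_j$ is odd and at least $3$.

Put $\Lambda=\max_jp_j$ and $\ell=\max_j\ell_j$. Chebyshev's estimate gives $b_j=O(m\log\Lambda)$, so Theorem~\ref{thm:linnik} gives $\Lambda=O\big((m\ell\log\Lambda)^\lambda\big)$. Hence $\Lambda$ is bounded by a polynomial in $m\ell$. Exhaustive search therefore finds, in polynomial time, each $p_j$ and an element $z_j$ of order $\ell_j$ modulo $p_j$.

Let $Q_j$ be the least power of $p_j$ that is at least $\Lambda^{20}$, so that $Q_j\leq\Lambda^{21}$. Put $g_j=z_j^{Q_j/p_j}\bmod Q_j$. Then $g_j\equiv z_j\pmod{p_j}$ and $g_j^{\ell_j}\equiv1\pmod{Q_j}$. As $\ell_j$ is odd, it follows that $g_j^{4k}-1$ is zero modulo $Q_j$ if $\ell_j\mid k$, and is a unit modulo $Q_j$ otherwise.

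Set $Q=\prod_jQ_j$, and choose $g\equiv g_j$ and $h\equiv g_j^{r_j}$ modulo each $Q_j$. Part 1 is immediate. Modulo $Q_j$ we have $g^{4k}-h^4\equiv h^4\big(g_j^{4(k-r_j)}-1\big)$. Thus $d_k$ is the product of those $Q_j$ for which $k\equiv r_j\pmod{\ell_j}$, which gives part 2.
\end{proof}

Next we make the numbers $d_k$ appear in a continued fraction. For a unit $z$ modulo $Q$, let
\[ T(z)=\frac12\mat{z+z^{-1}}{z-z^{-1}}{z-z^{-1}}{z+z^{-1}}\in\SL(\Z/Q\Z). \]
Direct calculation gives
\begin{equation}\label{eq:T}
T(z)T(z')=T(zz'),\qquad T(z)^*=T(z),\qquad \gcd(Q,T(z)_{21})=\gcd(Q,z^2-1).
\end{equation}
Use Lemma~\ref{lem:lift} to compute words
\[ W_1\equiv T(h^{-2}),\qquad W_2\equiv U\,T(gh^2)\pmod Q . \]
For integers $K>0$ and $R\geq0$ with $K\equiv-1$ and $R\equiv0$ modulo $Q$, define the palindrome
\[ M(K,R)=U^R\,W_1\,\underline{U^K}\,W_2\,W_2^*\,\underline{U^K}\,W_1^*\,U^R . \]
The underlined blocks are runs, because $W_1$ and $W_2$ begin and end with $V$. We call them, and their copies in powers of $M(K,R)$, the \emph{marked} runs. The \emph{weight} of a $U$-run preceded by the prefix $P$ is $\gcd(Q,P_{21})$.

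\begin{lemma}\label{lem:weights}
Let $M=M(K,R)$. Then $M\equiv T(g^2)\pmod Q$. For $k\geq0$, the two marked runs in the $(k+1)$-st copy of $M$ in $M^\omega$ have weights $d_k$ and $d_{-k-1}$.
\end{lemma}
\begin{proof}
Work modulo $Q$, where $U^R\equiv I$ and $U^K\equiv U^{-1}$. The word $X=W_1U^KW_2$ is congruent to $T(g)$, so $M=U^RXX^*U^R\equiv T(g^2)$. The two marked runs are preceded by
\[ M^kU^RW_1\equiv T(g^{2k}h^{-2})\qquad\text{and}\qquad M^kU^RXW_2^*\equiv T(g^{2k+2}h^2)\,U . \]
Multiplying by $U$ on the right does not change the first column. By (\ref{eq:T}) the weights are $\gcd(Q,g^{4k}h^{-4}-1)=d_k$ and $\gcd(Q,g^{4k+4}h^4-1)=d_{-k-1}$.
\end{proof}

\section{Hardness of Lagrange Constants}

In this section we make the marked runs so long that they alone determine the Lagrange constant. We have not tried to optimise the exponent $\eta$.

\begin{theorem}\label{thm:lagrange}
Let the input consist of positive integers $A,B$ with $AB$ not a square, together with a positive rational $\rho$ or a positive integer $E$.
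\begin{enumerate}
\item Deciding whether $L_\infty(\sqrt{B/A})\leq\rho$ is $\NP$-complete. So is deciding whether $\mu(A,B)\leq E$.
\item With $\eta=1/13000$, it is $\NP$-hard to distinguish the case $\mu^+(A,B)\leq E$ from the case $\mu(A,B)>2(AB)^\eta E$.
\end{enumerate}
\end{theorem}
\begin{proof}
For membership in $\NP$, guess an integer $v\neq0$ with $v^2\leq4AB\rho^2$, or with $|v|\leq E$, and a certificate that $Ax^2-By^2=v$ is solvable. This suffices by Lemma~\ref{lem:form} and Theorem~\ref{thm:lagarias}.

For hardness, take a system and an integer $n$ as in Lemma~\ref{lem:systems}(1), and apply Section~\ref{sec:construction}. Put
\[ K=Q^9-1,\qquad M=M(K,0),\qquad A=M_{21},\qquad B=Q^2M_{12}. \]
These are computed in polynomial time by multiplying six matrices. By Proposition~\ref{prop:cf}(4), $AB$ is not a square and $M^\omega$ is the expansion of $\alpha=\sqrt{M_{12}/M_{21}}$. Let $a=Q\alpha=\sqrt{B/A}$ and $d=\max_kd_k$. We claim that
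\begin{equation}\label{eq:sandwich}
\frac{Q}{d^2(K+2)}\ \leq\ L_\infty(a)\ \leq\ L^+_\infty(a)\ \leq\ \frac{Q}{d^2K}.
\end{equation}

For the upper bound, Lemma~\ref{lem:weights} supplies infinitely many marked runs of weight $d$. Let $p/q$ belong to one of them. By Proposition~\ref{prop:cf} we have $\gcd(Q,q)=d$ and $0<q(p-q\alpha)<1/K$. The integers $p'=Qp/d$ and $q'=q/d$ then satisfy
\[ 0<q'(p'-q'a)=\frac{Q}{d^2}\,q(p-q\alpha)<\frac{Q}{d^2K}, \]
and $q'$ can be taken arbitrarily large.

For the lower bound, let $p',q'$ be any positive integers. Write $(p',Qq')=w\cdot(p,q)$ with $w\geq1$ and $p,q$ coprime, and put $d'=\gcd(Q,q)$. Since $Q\mid wq$, we have $w\geq Q/d'$. Hence
\begin{equation}\label{eq:lower}
q'|p'-q'a|=\frac{w^2}{Q}\,q|p-q\alpha|\ \geq\ \frac{Q}{d'^2}\,q|p-q\alpha| .
\end{equation}

\emph{Case I.} Suppose that $p/q$ is a convergent belonging to a marked run. Then $d'$ is the weight of that run, so $d'\leq d$. By Proposition~\ref{prop:cf}(2), the right side of (\ref{eq:lower}) is at least $Q/(d^2(K+2))$.

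\emph{Case II.} Suppose not. Every unmarked run of $M^\omega$ lies within the initial $W_1$, a copy of $W_2W_2^*$, or a copy of $W_1^*W_1$. Its length is therefore at most $2Q^6$. Parts 1 and 2 of Proposition~\ref{prop:cf} give $q|p-q\alpha|\geq1/(2Q^6+2)\geq Q^{-7}$. As $d'\leq Q$, the right side of (\ref{eq:lower}) is at least $Q^{-8}\geq Q/(K+2)$.

This proves (\ref{eq:sandwich}). Now set
\[ \rho=\frac{Q}{K\Lambda^{40n}},\qquad E=\big\lfloor2\sqrt{AB}\,\rho\big\rfloor . \]
All entries of $VU^KV$, and hence of $M$, are at least $K$. So $\sqrt{AB}\geq QK$, and since $\Lambda^{40n}\leq Q^2$ we have $E\geq2$. In the other direction, $\|M\|\leq2^5(Q^6)^4(Q^9)^2\leq Q^{43}$. Since $m\leq7n$, this gives $AB\leq Q^{88}\leq\Lambda^{12936n}$, and therefore $(AB)^\eta\leq\Lambda^n$.

If $\max_ks(k)=n$, then $d\geq\Lambda^{20n}$, and (\ref{eq:sandwich}) gives $L_\infty(a)\leq L^+_\infty(a)\leq\rho$. By Lemma~\ref{lem:form}, $\mu(A,B)\leq\mu^+(A,B)\leq E$.

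If $\max_ks(k)\leq0.9n$, then $d\leq\Lambda^{18.9n}\leq\Lambda^{19n}$, and (\ref{eq:sandwich}) gives
\[ L_\infty(a)\geq\tfrac12\Lambda^{2n}\rho>2\Lambda^n\rho\geq2(AB)^\eta\rho . \]
By Lemma~\ref{lem:form}, $\mu(A,B)>2(AB)^\eta E$. This proves all the hardness assertions.
\end{proof}

\section{NP-Hardness at Order 9}

For positive integers $A,B,C$ with $AB$ not a square, define
\[ f_{A,B,C}(t)=e^t(1-\cos t)+t(1-\cos at)+c\sin at,\qquad a=\sqrt{\frac BA},\quad c=\frac{C}{\sqrt{AB}} . \]
This function satisfies the equation of order $9$ with characteristic polynomial (\ref{eq:char}). The coefficients of that equation, and the nine initial values, are fixed integer polynomials in $a^2=B/A$ and $ca=C/A$. They are therefore rational and computable in polynomial time.

The following criterion is proved in Appendix~\ref{app:zeros}.

\begin{lemma}\label{lem:zeros}
If $\pi^2\mu^+(A,B)<C$, then $f_{A,B,C}$ takes both signs at arbitrarily large times. Otherwise it is positive at all sufficiently large times.
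\end{lemma}

\begin{theorem}\label{thm:ode}
Given positive integers $A,B,C$ with $AB$ not a square, it is $\NP$-complete to decide whether $f_{A,B,C}$ has infinitely many zeros in $\R_{\geq0}$. In particular, the Infinite Zeros Problem is $\NP$-hard for equations of order $9$ with rational coefficients and initial values.
\end{theorem}
\begin{proof}
A non-zero analytic function has finitely many zeros in each compact interval. So by Lemma~\ref{lem:zeros} there are infinitely many zeros if and only if $\pi^2\mu^+(A,B)<C$.

To certify this inequality, guess a positive integer $v$ with $\pi^2v<C$ and a certificate that $Ax^2-By^2=v$ is solvable (Theorem~\ref{thm:lagarias}). By Theorem~\ref{thm:pi}, polynomially many digits of $\pi^2$ suffice to check that $\pi^2v<C$.

For hardness, take $A,B,E$ as in Theorem~\ref{thm:lagrange}(2) and put $C=10E$. If $\mu^+(A,B)\leq E$, then $\pi^2\mu^+(A,B)<C$. If $\mu(A,B)>2E$, then $\pi^2\mu^+(A,B)>C$.
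\end{proof}

By Lemma~\ref{lem:zeros}, the same instances show that ultimate positivity is $\mathsf{coNP}$-hard at order $9$. A standard embedding of linear systems into stochastic ones (compare~\cite{AAOW15,MSS20}) costs one more dimension.

\begin{corollary}
Given a continuous-time Markov chain with ten states, rational rates and a rational initial distribution, it is $\NP$-hard to decide whether the first state has probability exactly $1/2$ at infinitely many times.
\end{corollary}
\begin{proof}
Write $f_{A,B,C}(t)$ as the first coordinate of $e^{\mathbf At}\boldsymbol x_0$, where $\mathbf A$ is a rational $9\times9$ companion matrix and $\boldsymbol x_0$ is rational. Let $\mathbf S:\R^9\to\R^{10}$ append to a vector the negative of the sum of its entries. Let $\boldsymbol\sigma=(\frac12,\frac1{18},\dots,\frac1{18})^T\in\R^{10}$.

There is a unique rational matrix $\mathbf B$ with $\mathbf B\boldsymbol\sigma=0$ and $\mathbf B\mathbf S=\mathbf S\mathbf A$, and its columns sum to zero. Put $\gamma=18\max_{i,j}|\mathbf B_{ij}|$ and
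\[ \mathbf G=\mathbf B+\gamma(\boldsymbol\sigma\boldsymbol1^T-I). \]
Then $\mathbf G$ has non-negative off-diagonal entries and zero column sums, so $\boldsymbol p'=\mathbf G\boldsymbol p$ describes a Markov chain. Moreover $\mathbf G\boldsymbol\sigma=0$ and $\mathbf G\mathbf S=\mathbf S(\mathbf A-\gamma I)$.

Start the chain from the distribution $\boldsymbol\sigma+\varepsilon\mathbf S\boldsymbol x_0$, where $1/\varepsilon=18\|\mathbf S\boldsymbol x_0\|_\infty$. The first state then has probability $\frac12+\varepsilon e^{-\gamma t}f_{A,B,C}(t)$ at time $t$.
\end{proof}

\section{Hardness of the Period Length}

We now take the marked runs as short as possible. After multiplication by $Q$, a marked run of length $Q-1$ disappears exactly when its weight is $1$, whereas one of length $2Q-1$ always survives. Comparing the two choices cancels the contribution of all the other runs.

To make this precise, let $F=\mathrm{diag}(Q,1)$. For a word $Y$ with $Q\mid Y_{21}$, define the word
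\[ \widetilde Y=FYF^{-1}=\mat{Y_{11}}{QY_{12}}{Y_{21}/Q}{Y_{22}} . \]
We prove the next lemma in Section~\ref{sec:insert}.

\begin{lemma}\label{lem:insert}
Let $P$ be a word ending in $V$, let $S$ be a word beginning with $V$, and let $K\geq Q-1$. Put $Y=PU^KS$, $Y'=PU^{K+Q}S$ and $d=\gcd(Q,P_{21})$, and suppose that $Q\mid Y_{21}$. Then
\[ \nu(\widetilde{Y'})-\nu(\widetilde Y)=
\begin{cases}
0&\text{if $d>1$ or $K\geq2Q-1$,}\\
1&\text{if $d=1$ and $K=Q-1$.}
\end{cases} \]
\end{lemma}

\begin{theorem}\label{thm:period}
From a formula in 3-CNF one can compute in polynomial time positive non-square integers $D_1,D_2$ such that $\per(D_2)-\per(D_1)$ is four times the number of satisfying assignments. Hence computing $\per(D)$ for positive non-square $D$ is $\sharpP$-hard under polynomial-time Turing reductions. Conversely, $\per(D)$ is computable in polynomial time with a $\sharpP$ oracle.
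\end{theorem}
\begin{proof}
Apply Section~\ref{sec:construction} to the system of Lemma~\ref{lem:systems}(2). Put $K_1=Q-1$ and $K_2=2Q-1$.

\emph{Step I: square roots of integers.} Fix $i\in\{1,2\}$, and write $X=W_1U^{K_i}W_2$. Then
\[ M(K_i,0)=XX^*=\mat{x}{2v}{y}{x},\qquad M(K_i,R)=\mat{x+Ry}{2(v+Rx)+R^2y}{y}{x+Ry}, \]
where $v=X_{11}X_{12}$ and $x,y$ are positive integers. The determinant shows that $\gcd(x,y)=1$. Also $\gcd(Q,y)=\gcd(Q,g^4-1)=1$, by Lemmas~\ref{lem:modulus} and~\ref{lem:weights} and (\ref{eq:T}). So the conditions
\[ R\equiv0\pmod Q,\qquad v+Rx\equiv0\pmod y \]
define a residue class modulo $Qy$. For $i=1$, let $R_1$ be its least element that is at least $Q^7$. For $i=2$, let $R_2$ be its least element that is at least $R_1$. Put
\[ M_i=M(K_i,R_i),\qquad \Delta_i=(M_i)_{12}/(M_i)_{21},\qquad D_i=Q^2\Delta_i . \]
By the choice of $R_i$, the number $\Delta_i$ is an integer. It is not a square, by Proposition~\ref{prop:cf}(4). All of this takes polynomial time.

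\emph{Step II: the periods.} The expansion of $\sqrt{\Delta_i}$ is $M_i^\omega$. Consecutive copies of $M_i$ meet in a run of length $2R_i$, and every other run is shorter. Hence $\per(\Delta_i)=2\nu(M_i)$. By Proposition~\ref{prop:pell}, $Z_{\Delta_i}=M_i$ and the equation $x^2-\Delta_iy^2=-1$ has no solution. Then $x^2-D_iy^2=-1$ has none either, so $\per(D_i)=2\nu(Z_{D_i})$.

The words $\left(\begin{smallmatrix}x&D_iy\\y&x\end{smallmatrix}\right)$ are the images under $Y\mapsto\widetilde Y$ of the words $\left(\begin{smallmatrix}x&\Delta_iQy\\Qy&x\end{smallmatrix}\right)$. The latter are the powers $M_i^k$ whose lower-left entry is divisible by $Q$. Since $M_i^k\equiv T(g^{2k})$, this divisibility holds exactly when $g^{4k}\equiv1\pmod Q$, that is, when $N\mid k$. Therefore
\begin{equation}\label{eq:period}
Z_{D_i}=\widetilde{M_i^N}\qquad\text{and}\qquad\per(D_i)=2\,\nu\big(\widetilde{M_i^N}\big).
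\end{equation}

\emph{Step III: the comparison.} Turn $Y=M_1^N$ into $M_2^N$ by inserting blocks $U^Q$ into its $U$-runs, one block at a time. As $U^Q\equiv I\pmod Q$, each insertion preserves the weights of all $U$-runs and the condition $Q\mid Y_{21}$. There are three kinds of insertion.
\begin{itemize}
\item An insertion into the first or last run multiplies $\widetilde Y$ by $U^{Q^2}$ on the left or right. This leaves $\nu(\widetilde Y)$ unchanged.
\item An insertion where two copies of the palindrome meet goes into a run of length at least $2R_1\geq2Q-1$. By Lemma~\ref{lem:insert}, this leaves $\nu(\widetilde Y)$ unchanged.
\item Each marked run, of length $Q-1$, receives exactly one block. By Lemma~\ref{lem:insert}, this raises $\nu(\widetilde Y)$ by one if the run has weight $1$, and otherwise leaves it unchanged.
\end{itemize}
By Lemma~\ref{lem:weights}, the marked runs have weights $d_k$ and $d_{-k-1}$ for $0\leq k<N$. Both $k$ and $-k-1$ range over all residues modulo $N$. So $\nu(\widetilde Y)$ grows in total by twice the number of uncovered residues. Together with (\ref{eq:period}) and Lemma~\ref{lem:systems}(2), this proves the first assertion. Hardness follows because counting the satisfying assignments of a formula in 3-CNF is $\sharpP$-complete~\cite{Val79}.

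\emph{Step IV: the upper bound.} By the classical theory~\cite{Per54}, $\per(D)$ is the number of reduced quadratic irrationals that are $\mathrm{GL}_2(\Z)$-equivalent to $\sqrt D$. These are the numbers $(b+\sqrt D)/c$ for which the integers $b,c$ satisfy
\[ 0<b<\sqrt D,\qquad|c-\sqrt D|<b,\qquad c\mid D-b^2, \]
and the form $cx^2-2bxy+\frac{b^2-D}{c}y^2$ represents $1$ or $-1$. By Theorem~\ref{thm:lagarias} this is an $\NP$ condition on $(D,b,c)$. Toda and Watanabe~\cite{TW92} showed that the strings of polynomial length satisfying a condition in the polynomial hierarchy can be counted in polynomial time with a $\sharpP$ oracle. This completes the proof.
\end{proof}

Equation (\ref{eq:period}) gives the fundamental solution of Pell's equation for $D_i$ as an explicit power. The period length thus remains hard even when that solution is supplied in this compact form.

\subsection{One insertion}\label{sec:insert}

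\begin{proof}[Proof of Lemma~\ref{lem:insert}]
For $\tau\in\Z$ let
\[ H_\tau=\mat{d}{\tau}{0}{Q/d},\qquad G_\tau=FPH_\tau^{-1},\qquad G'_\tau=H_\tau U^KSF^{-1}. \]
Since $H_\tau U^QH_\tau^{-1}=U^{d^2}$, we have
\begin{equation}\label{eq:split}
\widetilde Y=G_\tau G'_\tau,\qquad\widetilde{Y'}=G_\tau U^{d^2}G'_\tau .
\end{equation}
Since $H_{\tau+Q/d}=UH_\tau$, we also have
\begin{equation}\label{eq:shift}
G_{\tau+Q/d}=G_\tau U^{-1},\qquad G'_{\tau+Q/d}=UG'_\tau .
\end{equation}

The matrix $FP$ has determinant $Q$, and the entries $QP_{11},P_{21}$ of its first column have greatest common divisor $d$. Its Hermite normal form is therefore $H_{\tau_0}$ for some $\tau_0$, which means that $G_{\tau_0}\in\SL(\Z)$. Let $\mathcal C$ be the residue class of $\tau_0$ modulo $Q/d$. By (\ref{eq:split}) and (\ref{eq:shift}), both $G_\tau$ and $G'_\tau$ lie in $\SL(\Z)$ for all $\tau\in\mathcal C$. Call $\tau\in\mathcal C$ \emph{admissible} if both are words.

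Now
\[ H_\tau^{-1}=\frac1Q\mat{Q/d}{-\tau}{0}{d},\qquad H_\tau U^K=\mat{d}{\tau+dK}{0}{Q/d}. \]
Both matrices are non-negative when $-dK\leq\tau\leq0$. So every element of $\mathcal C$ in this interval is admissible.

\emph{Case I.} Suppose that $d>1$ or $K\geq2Q-1$. The interval contains $dK+1\geq2Q/d$ integers, so some $\tau$ and $\tau+Q/d$ are both admissible. By (\ref{eq:shift}), the word $G_\tau$ ends in $U$. By (\ref{eq:split}), passing from $\widetilde Y$ to $\widetilde{Y'}$ only lengthens a $U$-run.

\emph{Case II.} Suppose that $d=1$ and $K=Q-1$. We first check that no $\tau$ outside $[-K,0]$ is admissible. If $\tau\geq1$, the second column of $PH_\tau^{-1}$ is $1/Q$ times that of $PU^{-\tau}$. It has a negative entry, because $P$ does not end in $U$. If $\tau+K\leq-1$, the first row of $H_\tau U^KS$ is that of $U^{\tau+K}S$. It has a negative entry, because $S$ does not begin with $U$.

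The interval $[-K,0]$ contains exactly $Q$ integers, so exactly one $\tau$ is admissible. For this $\tau$, the word $G_\tau$ does not end in $U$, since otherwise $\tau+Q$ would be admissible by (\ref{eq:shift}). Likewise $G'_\tau$ does not begin with $U$, since otherwise $\tau-Q$ would be admissible. Neither word is empty, as their lower-left entries are $P_{21}>0$ and $S_{21}>0$. Hence $G_\tau$ ends in $V$ and $G'_\tau$ begins with $V$. By (\ref{eq:split}), passing from $\widetilde Y$ to $\widetilde{Y'}$ splits one $V$-run into two.
\end{proof}

\appendix

\section{Proof of the Zero Criterion}\label{app:zeros}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Write $f=f_{A,B,C}$. Since $\pi^2$ is irrational, $\pi^2\mu^+(A,B)\neq C$. By Lemma~\ref{lem:form}, the two cases of the lemma are therefore $2\pi^2L^+_\infty(a)<c$ and $2\pi^2L^+_\infty(a)>c$.

For $t>0$, write
\[ t=2\pi q+\varepsilon,\qquad at=2\pi p-\delta,\qquad p,q\in\Z,\quad\varepsilon,\delta\in(-\pi,\pi]. \]
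Then
\[ f(t)=e^t(1-\cos\varepsilon)+t(1-\cos\delta)-c\sin\delta,\qquad2\pi(p-qa)=\delta+a\varepsilon . \]
For $0<\delta<\pi$ we also have
\begin{equation}\label{eq:half}
t(1-\cos\delta)-c\sin\delta=\big(t\tan(\delta/2)-c\big)\sin\delta .
\end{equation}

Suppose first that $2\pi^2L^+_\infty(a)<c$. Take $t=2\pi q$, where $q\to\infty$ along a sequence realising $L^+_\infty(a)$. Then $\varepsilon=0$, the number $\delta$ tends to $0$ through positive values, and $t\tan(\delta/2)\to2\pi^2L^+_\infty(a)$. By (\ref{eq:half}), $f(t)<0$ for all large $t$ in this sequence. At large odd multiples of $\pi$ we have $f(t)\geq2e^t-c>0$. So $f$ takes both signs at arbitrarily large times.

Conversely, suppose that $f(t)\leq0$ along a sequence $t\to\infty$. Then $e^t(1-\cos\varepsilon)\leq c$, so $\varepsilon=O(e^{-t/2})$. Also $t(1-\cos\delta)\leq c\sin\delta$. This forces $0\leq\delta<\pi$, and then (\ref{eq:half}) gives $0\leq\delta\leq2c/t$. Consequently
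\[ -o(1)\ \leq\ 2\pi^2q(p-qa)=\pi q(\delta+a\varepsilon)\ \leq\ c+o(1). \]
Lemma~\ref{lem:form} shows that $L_\infty(a)>0$, so the left inequality forces $p>qa$ for all large $t$ in the sequence. The right inequality now gives $2\pi^2L^+_\infty(a)\leq c$. Hence, if $2\pi^2L^+_\infty(a)>c$, then $f$ is positive at all sufficiently large times.
\end{proof}

\end{document}
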